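\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sn}{\mathbb S^{n-1}}
\newcommand{\Bn}{\mathbb B^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Optimal Rates for the Condition Number of a ReLU Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The condition number of a ReLU layer from $\R^n$ to $\R^m$ is the ratio of its upper and lower Lipschitz constants. Xia and Zhou proved that it is at least $\sqrt2$, and that Gaussian weights approach this value as $m/n\to\infty$. We determine the order of the gap. For Gaussian weights it is $\sqrt{n/m}$. No matrix with i.i.d.\ rows achieves a smaller order, and every symmetric entry distribution with a finite fourth moment achieves this order asymptotically. Among all matrices with rows in general position, the smallest gap has order $\frac nm\min\{n,\log(em/n)\}$, and for fixed $n$ it is asymptotic to $n(n-1)/(\sqrt2\,m)$. We also classify the bias-free layers with no gap, and find the exact order of the distortion of a Gaussian layer on every cone.
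\end{abstract}
\maketitle

\section{Introduction}
\subsection{Problem Setup}\label{sec:setup}
A layer of a ReLU network is a map $x\mapsto\sigma(Ax+b)$, where $A\in\R^{m\times n}$, $b\in\R^m$, and $\sigma(t)=\max\{t,0\}$ acts on each coordinate. Its effect on distances is recorded by
\[
F(x,y):=\frac{\|\sigma(Ax+b)-\sigma(Ay+b)\|^2}{m\|x-y\|^2},\qquad x\ne y.
\]
The lower and upper Lipschitz constants and the condition number of the layer are
\[
\mathcal L_{A,b}:=\inf_{x\neq y}\sqrt{F(x,y)},\qquad
\mathcal U_{A,b}:=\sup_{x\neq y}\sqrt{F(x,y)},\qquad
\beta_{A,b}:=\frac{\mathcal U_{A,b}}{\mathcal L_{A,b}},
\]
with $\beta_{A,b}=\infty$ if $\mathcal L_{A,b}=0$. No layer has condition number below $\sqrt2$ \cite{XZ}. \emph{How close to $\sqrt2$ can a layer of a given width come?} We divide this problem into three questions.
\begin{enumerate}[(i)]
\item Which features of $A$ determine the gap $\beta_{A,0}-\sqrt2$, and when is it zero?
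\item How large is the gap for Gaussian weights, and how do other i.i.d.\ initializations compare?
\item How small can the gap be if the rows are only required to be in general position?
\end{enumerate}

\subsection{Related Works}
The closest work is that of Xia and Zhou \cite{XZ}. They prove $\beta_{A,b}\ge\beta_{A,0}\ge\sqrt2$ and, for a standard Gaussian matrix,
\begin{equation}\label{eq:XZ}
\PP(\beta_{A,0}>\sqrt2+\delta)\le 2e^{-c_\delta m}\qquad\text{if } m\ge C_\delta n .
\end{equation}
They deduce this from a uniform estimate for $F$ on cones, which replaces the additive error of \cite{GSB} by a multiplicative one. The best $c_\delta$ and $C_\delta$ are left open in \cite[Remark 3.2]{XZ}. Following the constants through their proof gives $C_\delta$ of order $\delta^{-64}$.

For deterministic weights, bounds on $\mathcal L_{A,0}$ are given in \cite{Put,FH}. Pairing each row with its negative is a familiar way to obtain an injective layer \cite{Bal,Put}. For Gaussian weights, Xie \cite{Xie} recently determined the injectivity threshold, and Matzberger and Prochno \cite{MP} found the bi-Lipschitz constants of deep networks of infinite width. These results do not give the rate in \eqref{eq:XZ}.

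The weight distribution condition of Hand and Voroninski \cite{HV} controls the Gram matrices of the active rows. Daskalakis, Rohatgi and Zampetakis \cite{DRZ} verify it with accuracy $\delta$ for Gaussian matrices with $m\gtrsim\delta^{-2}\log(1/\delta)\,n$. Together with Theorem \ref{thm:det} below, this would give the Gaussian upper bound on $\R^n$ with an extra logarithm. The VC dimension of halfspaces, which we use to avoid that loss, was applied to upper Lipschitz constants of random networks in \cite{GSTV}. The analogous condition number in phase retrieval, including that of planar harmonic frames, is studied in \cite{XXX}.

\subsection{Our Contributions}
For Question (i), Theorem \ref{thm:det} shows that a small gap is comparable to an explicit discrepancy of the rows of $A$. This strengthens the bound $\beta_{A,0}\geq\sqrt2$ and identifies all its equality cases.

For Question (ii), Theorem \ref{thm:upper} gives \eqref{eq:XZ} with $C_\delta\asymp\delta^{-2}$ and $c_\delta\asymp\delta^2$. It applies to all symmetric isotropic sub-Gaussian rows, including discrete ones, and allows independent symmetric biases of any size. For i.i.d.\ entries, four moments suffice asymptotically, and this moment assumption cannot be dropped (Corollary \ref{cor:four}). Theorem \ref{thm:lower} shows that no distribution of i.i.d.\ rows improves on the rate.

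Question (iii) is answered by Theorem \ref{thm:generic}. For $n\geq2$ and $m\ge Cn$, the three answers compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Class of weight matrices & Optimal order of $\beta_{A,b}-\sqrt2$\\ \hline
all matrices & $0$\\
rows in general position & $(n/m)\min\{n,\log(em/n)\}$\\
i.i.d.\ rows & $\sqrt{n/m}$
\end{tabular}
\end{center}
In the second line we also obtain the sharp constant for fixed $n$. We do not determine the constant in the third line.

Finally, Theorem \ref{thm:cone} gives the optimal form of the cone estimate \cite[Theorem 3.1]{XZ}. Its upper and lower bounds match for each individual cone.

\subsection{Notations and Definitions}
Throughout, $n\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Sn$, $\Bn$ for the unit sphere and ball. The rows of $A$ are $a_1,\dots,a_m$, and $A_I$ consists of the rows indexed by $I$. The rows are in \emph{general position} if any $n$ of them are linearly independent. The \emph{direction} of a pair $x\neq y$ is $(x-y)/\|x-y\|$.

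With $\sgn0=0$, set
\[
\Sigma:=\frac1mA^TA,\qquad Q(x):=\frac1m\sum_{i=1}^m\sgn(\ip{a_i}x+b_i)\,a_ia_i^T,\qquad \Delta_{A,b}:=\max_{x\in\R^n}\|Q(x)\|.
\]
The extreme eigenvalues of $\Sigma$ are $\lambda_-\le\lambda_+$. If $\lambda_-=0$, then $\beta_{A,b}=\infty$. Otherwise we put
\[
\eta_{A,b}:=\max\{\lambda_+-\lambda_-,\ \Delta_{A,b}\}/\lambda_- .
\]
The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants.

\subsection{Organization}
Section \ref{sec:main} states the answers to the three questions and proves the first. Section \ref{sec:bilip} states two bi-Lipschitz estimates for random layers and derives Theorem \ref{thm:upper} and Corollary \ref{cor:four}. The estimate on $\R^n$ is proved in Section \ref{sec:space}. Sections \ref{sec:lower} and \ref{sec:generic} prove Theorems \ref{thm:lower} and \ref{thm:generic}, and Section \ref{sec:cone} treats cones.

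\section{Main Results}\label{sec:main}
Our first result is deterministic. It implies that $\beta_{A,0}-\sqrt2\asymp\eta_{A,0}$ whenever either side is small.

\begin{theorem}\label{thm:det}
Let $A\in\R^{m\times n}$ have rank $n$, and let $b\in\R^m$. Then
\begin{equation}\label{eq:det}
2(1+\eta_{A,0})\le\beta_{A,0}^2\le\beta_{A,b}^2\le2\,\frac{1+2\eta_{A,b}}{1-2\eta_{A,b}},
\end{equation}
where the last inequality requires $\eta_{A,b}<1/2$. For $u\in\Sn$, let $\mu(u)$ be the sum of $\|a_i\|^2$ over the rows that are positive multiples of $u$. Then $\beta_{A,0}=\sqrt2$ if and only if $A^TA$ is a multiple of the identity and $\mu(u)=\mu(-u)$ for every $u$.
\end{theorem}

\begin{proof}
Let $x\ne y$ have direction $z$, and put $s_i=\int_0^1\sgn(\ip{a_i}{y+t(x-y)}+b_i)\,dt\in[-1,1]$. Integrating $\sigma'$ along the segment gives
\[
F(x,y)=\frac1{4m}\sum_i\ip{a_i}z^2(1+s_i)^2 .
\]
We have $1+2s_i\le(1+s_i)^2\le2+2s_i$, and $\frac1m\sum_is_i\ip{a_i}z^2$ is an average of values of $z^TQ(\cdot)z$. Hence
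\begin{equation}\label{eq:LU}
\mathcal L_{A,b}^2\ge\tfrac14\lambda_--\tfrac12\Delta_{A,b},\qquad
\mathcal U_{A,b}^2\le\tfrac12\lambda_++\tfrac12\Delta_{A,b}.
\end{equation}
This proves the last inequality in \eqref{eq:det}. The middle one is from \cite{XZ}: as $t\to\infty$, $F(tx,ty)$ tends to the corresponding quotient without bias.

Now let $b=0$. Call $x$ \emph{regular} if it is orthogonal to no nonzero row. For any $x$, any regular $v$ and small $\epsilon>0$, the points $x\pm\epsilon v$ are regular and $Q(x)$ is the average of $Q(x\pm\epsilon v)$. Thus $\Delta_{A,0}$ is attained at a regular point. Near regular points $\pm x$, the normalized layer is linear with Gram matrices $\frac12(\Sigma\pm Q(x))$. So $2\mathcal U_{A,0}^2\ge z^T\Sigma z+|z^TQ(x)z|$ for every unit $z$, and
\[
2\mathcal U_{A,0}^2\ge\max\{\lambda_+,\lambda_-+\Delta_{A,0}\}=\lambda_-(1+\eta_{A,0}).
\]
Testing on antipodal pairs as in \cite{XZ}, we have $F(z,-z)=\frac14z^T\Sigma z$, so $\mathcal L_{A,0}^2\le\lambda_-/4$. The first inequality follows.

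By \eqref{eq:det}, $\beta_{A,0}=\sqrt2$ exactly when $\lambda_+=\lambda_-$ and $Q\equiv0$. Grouping parallel rows gives
\[
mQ(x)=\sum_{\{u,-u\}}(\mu(u)-\mu(-u))\sgn\ip ux\;uu^T .
\]
This vanishes if $\mu$ is even. Conversely, crossing $u^\perp$ at a point on none of the other row hyperplanes changes the sum by $\pm2(\mu(u)-\mu(-u))uu^T$. So $Q\equiv0$ forces $\mu$ to be even.
\end{proof}

For example, stacking $I_n$, $-I_n$ and zero rows gives $\beta_{A,0}=\sqrt2$ for every $m\ge2n$. Independent rows can satisfy the same symmetry in distribution.

\begin{defi}
A random pair $(A,b)$ is a \emph{symmetric ensemble with constant $K$} if the pairs $(a_i,b_i)$ are i.i.d., $(a_1,b_1)$ has the same law as $(-a_1,-b_1)$, and
\[
\E\ip{a_1}z^2=1,\qquad \E\ip{a_1}z^4\le K^4\qquad\text{for all }z\in\Sn .
\]
\end{defi}

\begin{theorem}\label{thm:upper}
Let $(A,b)$ be a symmetric ensemble with constant $K$. If $0<\delta<1$ and $m\ge CK^4\delta^{-2}n$, then
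\begin{equation}\label{eq:upper}
\PP(\beta_{A,b}>\sqrt2+\delta)\le\PP(\lambda_+>1+\delta/36)+e^{-c\delta^2m/K^4}.
\end{equation}
If also $\|\ip{a_1}z\|_{\psi_2}\le K$ for all $z\in\Sn$, then $\PP(\beta_{A,b}>\sqrt2+\delta)\le3e^{-c\delta^2m/K^4}$.
\end{theorem}

The first term in \eqref{eq:upper} concerns only the norm of $A$. Known results on that norm therefore transfer to the ReLU layer.

\begin{corollary}\label{cor:four}
Let $A$ be the upper left $m\times n$ corner of an infinite array of independent copies of a symmetric variable $\xi$ with $\E\xi^2=1$. Let $n\to\infty$, with $m=m(n)$ and $m/n\to\alpha\in[1,\infty]$.
\begin{enumerate}[(a)]
\item If $\E\xi^4<\infty$ and $\alpha\ge C\E\xi^4$, then $\limsup\sqrt{m/n}\,(\beta_{A,0}-\sqrt2)\le C(\E\xi^4)^{1/2}$ almost surely.
\item If $\E\xi^4=\infty$ and $\alpha<\infty$, then $\limsup\beta_{A,0}=\infty$ almost surely.
\end{enumerate}
\end{corollary}

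Both statements above are proved in Section \ref{sec:bilip}. The matching lower bound needs no symmetry, isotropy or moments.

\begin{theorem}\label{thm:lower}
Let the rows of $A$ be i.i.d.\ with an arbitrary distribution on $\R^n$. With probability at least $1/150$,
\[
\beta_{A,b}^2\ge2+\tfrac16\sqrt{n/m}\qquad\text{for all }b\in\R^m.
\]
If $A$ is standard Gaussian, then $\beta_{A,0}^2\ge2+\sqrt{n/m}$ with probability at least $1-2e^{-cn}$.
\end{theorem}
\begin{proof}See Section \ref{sec:lower}.\end{proof}

In particular, a standard Gaussian matrix with $m\ge Cn$ satisfies
\[
\sqrt2+c\sqrt{n/m}\le\beta_{A,0}\le\sqrt2+C\sqrt{n/m}
\]
with probability at least $1-5e^{-cn}$.

Dependent rows can do better. Let $\beta^*_{m,n}$ be the infimum of $\beta_{A,b}$ over all $b$ and all $A\in\R^{m\times n}$ with rows in general position. It is an almost sure lower bound for every initialization whose weights have a joint density.

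\begin{theorem}\label{thm:generic}
For $m\ge Cn$,
\[
\beta^*_{m,n}-\sqrt2\asymp\frac nm\min\Big\{n,\log\frac{em}n\Big\}.
\]
For each fixed $n$, we have $\lim_{m\to\infty}m(\beta^*_{m,n}-\sqrt2)=n(n-1)/\sqrt2$.
\end{theorem}
\begin{proof}See Section \ref{sec:generic}.\end{proof}

\section{Bi-Lipschitz Constants for Random Matrices and Proof of Theorem \ref{thm:upper}}\label{sec:bilip}
We first bound the two Lipschitz constants separately.

\begin{theorem}\label{thm:space}
Let $(A,b)$ be a symmetric ensemble with constant $K$, and let $t\ge4n$. With probability at least $1-e^{-t}$,
\[
\tfrac14-r\le\mathcal L_{A,b}^2\le\mathcal U_{A,b}^2\le\tfrac12+r,\qquad\text{where } r:=2(\lambda_+-1)_++CK^2\sqrt{t/m}.
\]
\end{theorem}
\begin{proof}See Section \ref{sec:space}.\end{proof}

For structured inputs, the dimension can be replaced by a geometric parameter. A set $S$ is a \emph{cone} if $tS=S$ for all $t>0$; it need not be convex.

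\begin{defi}
The \emph{Gaussian width} of a bounded set $V\subset\R^n$ is $\omega(V):=\E\sup_{v\in V}\ip gv$, where $g$ is standard Gaussian.
\end{defi}

For a standard Gaussian $A$ and $b=0$, the arc-cosine formula \cite{CS} gives
\[
\E F(x,y)=\frac12-\phi(x,y),\qquad\phi(x,y):=\frac{\sin\theta-\theta\cos\theta}\pi\cdot\frac{\|x\|\|y\|}{\|x-y\|^2},
\]
where $\theta$ is the angle between $x$ and $y$, and $\phi=0$ if either vector is zero. Define the distortion on $S$ by
\[
D_S:=\sup_{x,y\in S,\ x\ne y}\big|F(x,y)-\tfrac12+\phi(x,y)\big| .
\]

\begin{theorem}\label{thm:cone}
Let $S\subset\R^n$ be a cone containing a nonzero vector, and put $\omega=\omega((S-S)\cap\Bn)$. Let $A$ be standard Gaussian and $b=0$.
\begin{enumerate}[(a)]
\item If $0<\delta<1$ and $m\ge C\delta^{-2}\omega^2$, then $\PP(D_S>\delta)\le2e^{-c\delta^2m}$.
\item If $m\ge C\omega^2$, then $\E D_S\asymp\omega/\sqrt m$.
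\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:cone}.\end{proof}

\begin{remark}
Part (a) is \cite[Theorem 3.1]{XZ} with $C_\delta\asymp\delta^{-2}$ and $c_\delta\asymp\delta^2$. By part (b), the order of the error cannot be improved for any cone. For $k$-sparse vectors, for instance, the expected distortion has order $\sqrt{k\log(en/k)/m}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $r\le1/8$, the conclusion of Theorem \ref{thm:space} gives
\begin{equation}\label{eq:9r}
\beta_{A,b}\le\Big(2\,\frac{1+2r}{1-4r}\Big)^{1/2}\le\sqrt{2(1+12r)}\le\sqrt2+9r .
\end{equation}
Take $t=c\delta^2m/K^4$, with $c$ so small that the second term of $r$ is at most $\delta/18$. The hypothesis on $m$ ensures $t\ge4n$. If $\lambda_+\le1+\delta/36$, then $r\le\delta/9$, which proves \eqref{eq:upper}.

A $k\times n$ matrix with independent, centered, isotropic rows of sub-Gaussian norm at most $K$ has all its singular values in
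\begin{equation}\label{eq:sv}
\big[\sqrt k-CK^2(\sqrt n+s),\ \sqrt k+CK^2(\sqrt n+s)\big]
\end{equation}
with probability at least $1-2e^{-s^2}$ \cite[Theorem 4.6.1]{V}. Taking $k=m$ and $s=c\delta\sqrt m/K^2$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:four}]
All limits below are almost sure. In (a), $(A,0)$ is a symmetric ensemble with $K^4=3\E\xi^4$. If $\alpha<\infty$, then $\lambda_+\to(1+\alpha^{-1/2})^2$ by \cite{YBK}. If $\alpha=\infty$, then $\sqrt{m/n}(\lambda_+-1)\to2$ by \cite{CP}. Apply Theorem \ref{thm:space} with $t=4n$. By the Borel--Cantelli lemma, its conclusion holds for all large $n$, with $r\lesssim K^2\sqrt{n/m}$. The assumption on $\alpha$ makes $r\le1/8$, so \eqref{eq:9r} applies.

In (b), $\limsup\lambda_+=\infty$ by \cite{BSY}, while $\lambda_-\le\Sigma_{11}\to1$. Theorem \ref{thm:det} gives $\beta_{A,0}^2\ge2\lambda_+/\lambda_-$.
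\end{proof}

\section{Proof of Theorem \ref{thm:space}}\label{sec:space}
We need a standard weighted form of the VC bound. Here $\varepsilon_i$ are independent uniform signs.

\begin{lemma}\label{lem:VC}
Let $\mathcal C$ be a nonempty family of subsets of $\{1,\dots,m\}$ with VC dimension at most $d$, where $d\geq1$. For every $w\in\R^m$,
\[
\E\max_{I\in\mathcal C}\Big|\sum_{i\in I}\varepsilon_iw_i\Big|\lesssim\sqrt d\,\|w\| .
\]
\end{lemma}
\begin{proof}
Normalize $\|w\|=1$ and give the index $i$ mass $w_i^2$. The process has sub-Gaussian increments in the $L_2$ metric of this probability measure. The covering numbers of $\mathcal C$ at radius $s<1$ are at most $(2/s)^{Cd}$ \cite[Theorem 8.3.18]{V}. Dudley's entropy integral gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:space}]
Put $\epsilon=K^2\sqrt{t/m}$ and $M=K^2\sqrt{m/t}$.

\textbf{Step 1: One direction, after truncation.}
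Fix $z\in\Sn$ and let $w_i=\min\{\ip{a_i}z^2,M\}$. Each of the following fails with probability at most $e^{-2t}$:
\begin{equation}\label{eq:three}
\frac1m\sum_iw_i\ge1-3\epsilon,\qquad\|w\|\le2K^2\sqrt m,\qquad
\sup_x\Big|\sum_iw_i\sgn(\ip{a_i}x+b_i)\Big|\le C\sqrt t\,\|w\| .
\end{equation}
For the first, $\E w_i\ge1-K^4/M=1-\epsilon$. A sum of independent nonnegative variables falls $s$ below its mean with probability at most $\exp(-s^2/(2\sum_i\E w_i^2))$. Take $s=2\epsilon m$.

For the second, the variables $w_i^2/M^2$ lie in $[0,1]$ and their sum has mean at most $t$. It exceeds $4t$ with probability at most $e^{(e-1)t-4t}$.

For the third, replace $(a_i,b_i)$ by $\varepsilon_i(a_i,b_i)$. This changes neither the law of the ensemble nor $w$. Condition on the original pairs. The sets $\{i:\pm(\ip{a_i}x+b_i)>0\}$ are cut out by homogeneous halfspaces of $\R^{n+1}$, so they form a family of VC dimension at most $n+1$. By Lemma \ref{lem:VC}, the supremum has conditional mean at most $C\sqrt n\|w\|$. Changing $\varepsilon_i$ changes it by at most $2w_i$. By the bounded differences inequality, it exceeds its mean by more than $2\sqrt t\|w\|$ with probability at most $e^{-2t}$.

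\textbf{Step 2: Removing the truncation.}
Take a $1/4$-net of $\Sn$ with at most $9^n$ points. Since $3\cdot9^ne^{-2t}\le e^{-t}$, the bounds \eqref{eq:three} hold on the whole net with the required probability. For $z$ in the net, the first bound shows that the discarded mass satisfies
\[
0\le\frac1m\sum_i\big(\ip{a_i}z^2-w_i\big)\le\lambda_+-1+3\epsilon .
\]
Together with \eqref{eq:three}, this bounds both $|z^T(\Sigma-I_n)z|$ and $\sup_x|z^TQ(x)z|$ by $(\lambda_+-1)_++C\epsilon$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. Hence $\|\Sigma-I_n\|\le r$ and $\Delta_{A,b}\le r$, and \eqref{eq:LU} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $m\ge n$. Put $\epsilon=\frac1{12}\sqrt{n/m}$, and let $p$ be the probability of the event
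\[
E=\{0<\lambda_+\le(1+\epsilon)\lambda_-\}.
\]
Outside $E$, Theorem \ref{thm:det} gives $\beta_{A,b}^2\ge2+2\epsilon$. It suffices to prove $p^2\le72/73$, since $1-\sqrt{72/73}>1/150$.

\textbf{Step 1: The event $E$ forces cancellation.}
Let $X_i=a_ia_i^T-\frac1n\|a_i\|^2I_n$ and $W=\sum_iX_i$. Then $\|X_i\|_F^2\ge\frac12\|a_i\|^4$ and $W=m(\Sigma-\bar\lambda I_n)$, where $\bar\lambda=\tr\Sigma/n$. On $E$,
\[
\|W\|_F^2\le m^2n\epsilon^2\bar\lambda^2=\frac{\epsilon^2}n\Big(\sum_i\|a_i\|^2\Big)^2\le\frac{\epsilon^2m}n\sum_i\|a_i\|^4\le\frac1{72}\sum_i\|X_i\|_F^2 .
\]
Let primes denote an independent copy, and set
\[
R=\sum_i\big(\|X_i\|_F^2+\|X_i'\|_F^2\big),\qquad V=\sum_i\|X_i-X_i'\|_F^2\le2R .
\]
The event $G=E\cap E'$ has probability $p^2$. On it,
\begin{equation}\label{eq:G}
R>0,\qquad\|W\|_F^2+\|W'\|_F^2\le R/72 .
\end{equation}

\textbf{Step 2: Permuting rows.}
A uniform random permutation of the primed rows preserves the joint law and leaves $G$ and $R$ unchanged. The average of $V$ over permutations is $R-\frac2m\tr(WW')$, which is at least $3R/4$ on $G$. Since $V\le2R$, at least one sixth of the permutations then give $V\ge R/2$. Thus the event $H=\{V\ge R/2>0\}$ has probability at least $p^2/6$.

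\textbf{Step 3: Exchanging rows.}
Independently for each $i$, exchange $a_i$ and $a_i'$ with probability $1/2$. This preserves the joint law and leaves $R$ and $V$ unchanged. It turns $\|W-W'\|_F^2$ into $Y=\|\sum_i\varepsilon_i(X_i-X_i')\|_F^2$. Expanding gives $\E_\varepsilon Y=V$ and $\E_\varepsilon Y^2\le3V^2$. By the Paley--Zygmund inequality, $Y\ge V/2$ with conditional probability at least $1/12$. Hence
\[
\PP\big(\|W-W'\|_F^2\ge R/4>0\big)\ge p^2/72 .
\]
By \eqref{eq:G}, this event is disjoint from $G$. Therefore $p^2+p^2/72\le1$, as required.

\textbf{Step 4: Gaussian rows.}
Let $v$ be the first column of $A$. Then $\lambda_-\le\Sigma_{11}=\|v\|^2/m$. Also $(\Sigma_{j1})_{j\ge2}=\|v\|g/m$, where $g$ is standard Gaussian in $\R^{n-1}$. The norm of this vector is at most $\|\Sigma-\frac12(\lambda_++\lambda_-)I_n\|=\frac12(\lambda_+-\lambda_-)$. Theorem \ref{thm:det} now gives
\[
\beta_{A,0}^2\ge2+4\|g\|/\|v\| .
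\]
With probability at least $1-2e^{-cn}$, we have $\|g\|\ge\sqrt n/2$ and $\|v\|\le2\sqrt m$.
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}\label{sec:generic}
By Theorem \ref{thm:det}, we may take $b=0$. In this section,
\[
\ell:=\min\{n,\log(em/n)\},\qquad\mathcal M(A):=\max_{\#I=n-1}\|A_I\|^2 .
\]

\subsection{Auxiliary Lemmas}
\begin{lemma}\label{lem:cluster}
Let $m\ge n$ and $q=\tr\Sigma>0$. Then $\mathcal M(A)\gtrsim\ell q$. If $0<\epsilon<1$ and $m\ge m_0(n,\epsilon)$, then also $\mathcal M(A)\ge(1-\epsilon)^2(n-1)q$.
\end{lemma}
\begin{proof}
The number $q$ is the mean of the $\|a_i\|^2$. Hence $\mathcal M(A)\ge\max_i\|a_i\|^2\ge q$, and
\begin{equation}\label{eq:count}
\max_i\|a_i\|^2\le Lq\quad\Longrightarrow\quad\#\{i:\|a_i\|^2\ge(1-\epsilon)q\}\ge\epsilon m/L .
\end{equation}

For the first assertion, we may assume that $\ell$ exceeds a large constant and that $\max_i\|a_i\|^2\le\ell q$. Then at least $m/(2\ell)$ rows have $\|a_i\|^2\ge q/2$. Let $u=a_i/\|a_i\|$ for such a row, let $g$ be standard Gaussian, and put $s=\sqrt{\ell/2}$. The event $s\le\ip ug\le s+1$ has probability at least $ce^{-s^2}$. Independently, the component of $g$ orthogonal to $u$ has squared norm at most $2n$ with probability at least $1/2$. Since $(s+1)^2\le\ell+2\le2n$,
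\[
\PP\big(\ip ug\ge s,\ \|g\|^2\le4n\big)\gtrsim e^{-\ell/2}.
\]
The expected number of these rows for which this event occurs is at least
\[
cme^{-\ell/2}/\ell\ge cne^{\ell/2-1}/\ell\ge n.
\]
Choose $g$ for which it occurs for at least $n-1$ of them. Testing on $g/\|g\|$ gives
\[
\mathcal M(A)\ge(n-1)\cdot\frac q2\cdot\frac{s^2}{4n}\ge\frac{\ell q}{32}.
\]

For the second assertion, we may assume $\max_i\|a_i\|^2\le nq$. Cover $\Sn$ by finitely many caps $\{u:\ip uz\ge\sqrt{1-\epsilon}\}$, $z\in\Sn$. By \eqref{eq:count}, for large $m$ one cap contains the directions of $n-1$ rows with $\|a_i\|^2\ge(1-\epsilon)q$. Test on its center.
\end{proof}

The sharp constant requires a better bound on $\mathcal L_{A,0}$ than \eqref{eq:LU}. The hypothesis below is a form of the strong complement property from phase retrieval \cite{BCMN}.

\begin{lemma}\label{lem:second}
Suppose that $\nu>0$ and $\frac1mA_I^TA_I\succeq\nu I_n$ whenever $\#I\ge m/2$. Then $4\mathcal L_{A,0}^2\ge\lambda_--\Delta_{A,0}^2/\nu$.
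\end{lemma}
\begin{proof}
Let $\|x-y\|=1$ and $s=\min\{\|x-y\|,\|x+y\|\}$. Put $d=|Ax|-|Ay|$, with absolute values taken coordinatewise. Since $2\sigma(t)=t+|t|$,
\[
4F(x,y)=\frac1m\|A(x-y)\|^2+\frac2m\ip{A(x-y)}d+\frac1m\|d\|^2 .
\]
Integrate the derivative of $v\mapsto|Av|$ along the shorter of the segments from $y$ to $x$ and from $-y$ to $x$. This gives $\frac1m|\ip{A(x-y)}d|\le\Delta_{A,0}s$. Next, $|d_i|=\min\{|\ip{a_i}{x-y}|,|\ip{a_i}{x+y}|\}$. One of the two terms attains the minimum for at least half of the indices, so $\frac1m\|d\|^2\ge\nu s^2$. Thus
\[
4F(x,y)\ge\lambda_--2\Delta_{A,0}s+\nu s^2\ge\lambda_--\Delta_{A,0}^2/\nu.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}
\begin{proof}
\textbf{Step 1: The lower bounds.}
Let the rows of $A$ be in general position, and let $\#I=n-1$. Choose $x\ne0$ with $A_Ix=0$, and $v$ with $A_Iv=(1,\dots,1)^T$. No other row is orthogonal to $x$. For small $\epsilon>0$, therefore,
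\[
Q(x+\epsilon v)-Q(x-\epsilon v)=\frac2mA_I^TA_I .
\]
So $\Delta_{A,0}\ge\mathcal M(A)/m$. Since $\lambda_-\le\tr\Sigma/n$, Theorem \ref{thm:det} gives
\[
\beta_{A,0}^2\ge2+\frac{2n}m\cdot\frac{\mathcal M(A)}{\tr\Sigma}.
\]
Both lower bounds follow from Lemma \ref{lem:cluster}, as $n\ell/m\le1$.

\textbf{Step 2: The upper bound for $m\ge Cn$.}
Let $N=\lfloor m/2\rfloor$, and let $G\in\R^{N\times n}$ have independent rows uniform on $\sqrt n\,\Sn$. These rows are isotropic and sub-Gaussian with an absolute constant. Apply \eqref{eq:sv} to $G$ and to its at most $(eN/n)^n$ submatrices with $n$ rows. With positive probability, the rows are in general position, $G^TG\succeq\frac N4I_n$, and $\mathcal M(G)\lesssim n\log(em/n)$. Also $\mathcal M(G)\le n^2$ always. Fix such a $G$ and set $H=\sqrt NG(G^TG)^{-1/2}$. Its rows $h_j$ are in general position, and
\[
H^TH=NI_n,\qquad\mathcal M(H)\le4\mathcal M(G)\lesssim n\ell .
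\]

Stack $H$, $-H$ and, if $m$ is odd, a zero row. Move each row by at most $\epsilon$ to obtain a matrix $A$ with rows in general position. Suppose that $\epsilon\sqrt n$ is below the least singular value of every $n\times n$ submatrix of $H$. Then, for each unit $x$, at most $n-1$ indices satisfy $|\ip{h_j}x|\le\epsilon$. For every other $j$, the rows near $h_j$ and $-h_j$ enter $Q(x)$ with opposite signs. Hence, as $\epsilon\to0$,
\[
\Delta_{A,0}\le\frac2m\mathcal M(H)+o(1),\qquad\Sigma\to\frac{2N}mI_n .
\]
For small $\epsilon$ we get $\eta_{A,0}\lesssim n\ell/m$, and so $\eta_{A,0}\le1/4$ when $m\ge Cn$. Theorem \ref{thm:det} gives $\beta_{A,0}-\sqrt2\lesssim n\ell/m$.

\textbf{Step 3: The sharp upper bound for fixed $n$.}
We use a harmonic frame with alternating signs. Alternating signs along a moment curve are familiar from the proof of Gale's lemma on hemispheres \cite[Section 3.5]{Mat}.

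Let $h(t)\in\R^n$ have coordinates $\sqrt2\cos kt$ and $\sqrt2\sin kt$, for the positive $k$ among $\frac{n-1}2,\frac{n-3}2,\dots$, together with the constant $1$ if $n$ is odd. Then $\|h(t)\|^2=n$ and $h(t+2\pi)=(-1)^{n-1}h(t)$. For $x\ne0$, the function $e^{\mathrm i(n-1)t/2}\ip{h(t)}x$ is a nonzero polynomial in $e^{\mathrm it}$ of degree at most $n-1$. So $\ip{h(t)}x$ has at most $n-1$ zeros modulo $2\pi$.

Suppose first that $m\ge2n$ and $m\equiv n-1\pmod2$. Put
\[
t_j=2\pi j/m,\qquad a_j=(-1)^jh(t_j).
\]
Then $a_{j+m}=a_j$, and $a_1,\dots,a_m$ are in general position. The matrix $P(t)=h(t)h(t)^T$ is a trigonometric polynomial of degree at most $n-1$ with mean $I_n$. Hence $\Sigma=I_n$.

Define $\widetilde P$ by dividing the $k$th Fourier coefficient of $P$ by $2\cos(k\pi/m)$, for $|k|\le n-1$. Then $P(t)=\widetilde P(t-\pi/m)+\widetilde P(t+\pi/m)$, and $\widetilde P\to P/2$ uniformly as $m\to\infty$. For regular $x$, let $s_j=\sgn\ip{h(t_j)}x$. The sequence $(-1)^js_j$ is $m$-periodic, so summation by parts gives
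\[
mQ(x)=\sum_{j=1}^m(-1)^js_jP(t_j)=\sum_{j=1}^m(-1)^j(s_j-s_{j+1})\widetilde P(t_j+\pi/m).
\]
At most $n-1$ terms on the right are nonzero, and each has norm at most $n+o(1)$. Therefore
\[
\Delta_{A,0}\le(1+o(1))\,n(n-1)/m .
\]

To apply Lemma \ref{lem:second}, let $\#I\ge m/2$ and $k=\lfloor m/(2n)\rfloor\ge m/(4n)$. List the first $kn$ elements of $I$ in order, and group them by their position modulo $k$. This produces $k$ disjoint groups of $n$ nodes, with circular spacing at least $2\pi k/m\ge\pi/(2n)$ within each group. By linear independence and compactness, each group satisfies $\sum P(t_j)\succeq c_nI_n$, where $c_n>0$ depends only on $n$. So we may take $\nu=c_n/(4n)$. By Lemma \ref{lem:second} and \eqref{eq:LU},
\[
\beta_{A,0}^2\le\frac{2(1+\Delta_{A,0})}{1-\Delta_{A,0}^2/\nu}\le2+(1+o(1))\frac{2n(n-1)}m .
\]
For the other parity, use $m-1$ rows and append a row $a$ that preserves general position. Without the normalization by $m$, the squared lower constant does not decrease and the squared upper constant increases by at most $\|a\|^2$. Letting $\|a\|\to0$ and taking square roots finishes the proof.
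\end{proof}

\section{Proof of Theorem \ref{thm:cone}}\label{sec:cone}
Replacing $S$ by its closure changes neither $D_S$ nor $\omega$. We therefore assume that $S$ is closed, so $0\in S$. Put
\[
T:=(S-S)\cap\Sn,\qquad\mathcal P:=(S\cap\Sn)\times(S\cap\Bn).
\]
The set $T$ is symmetric, so $\omega(T)=\omega\ge\sqrt{2/\pi}$. By scaling and exchanging $x$ and $y$, it suffices to consider pairs in $\mathcal P$. For $V\subset T$, write
\[
\pm V:=V\cup(-V),\qquad\Lambda(V):=\sup_{z\in V}|z^T\Sigma z-1|,\qquad\Lambda:=\Lambda(T).
\]

\subsection{Auxiliary Concentration Lemmas}
The first lemma consists of the Chevet--Gordon inequalities \cite{Gor}, \cite[Section 8.7]{V}, combined with Gaussian concentration.

\begin{lemma}\label{lem:gordon}
Let $G\in\R^{k\times n}$ be standard Gaussian, and let $V\subset R\,\Bn$. With probability at least $1-e^{-s^2/2}$, we have $\sup_{v\in V}\|Gv\|\le\omega(V)+R(\sqrt k+s)$. If $V\subset\Sn$, then $\inf_{v\in V}\|Gv\|\ge\sqrt k-1-\omega(V)-s$ with the same probability.
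\end{lemma}

Integrating these tails gives
\begin{equation}\label{eq:Lambda}
\E\Lambda^2\lesssim\omega^2/m\qquad\text{if }m\ge\omega^2 .
\end{equation}

For a pseudometric space $(V,d)$, let $\gamma_\alpha(V,d)=\inf\sup_v\sum_{s\ge0}2^{s/\alpha}d(v,V_s)$. The infimum is over subsets with $\#V_0=1$ and $\#V_s\le2^{2^s}$. We use three facts from \cite{Tal}, each valid up to absolute constants. The functional $\gamma_2$ is at most Dudley's entropy integral. It bounds the expected oscillation of a process with sub-Gaussian increments. It equals the expected supremum of a centered Gaussian process with canonical metric $d$.

\begin{lemma}[{\cite[Theorem 3.5]{Dir}}]\label{lem:chain}
Let $(Z_v)$ be indexed by a finite set $V$ with metrics $d_1,d_2$. Suppose that for all $v\ne v'$ and $u>0$,
\[
\PP\big(|Z_v-Z_{v'}|\ge\sqrt u\,d_2(v,v')+u\,d_1(v,v')\big)\le2e^{-u}.
\]
Then for $v_0\in V$ and $u\ge1$, with probability at least $1-e^{-u}$,
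\[
\max_v|Z_v-Z_{v_0}|\lesssim\gamma_2(V,d_2)+\gamma_1(V,d_1)+\sqrt u\operatorname{diam}(V,d_2)+u\operatorname{diam}(V,d_1).
\]
\end{lemma}

The lower bound will be reduced to the following consequence of the majorizing measure theorem for linear maps.

\begin{lemma}\label{lem:linear}
If $m\ge C\omega^2$, then $\E\Lambda(V)\gtrsim\omega(\pm V)/\sqrt m$ for every nonempty $V\subset T$.
\end{lemma}
\begin{proof}
Let $A'$ be an independent copy of $A$, and put $X_z=\ip{Az}{A'z}$. The matrices $A_\pm=(A\pm A')/\sqrt2$ are standard Gaussian, and $2X_z=\|A_+z\|^2-\|A_-z\|^2$. Thus $\E\sup_V|X_z|\le m\,\E\Lambda(V)$.

By Lemma \ref{lem:gordon}, $\inf_T\|Az\|\ge\sqrt m/2$ with probability at least $1/2$. Condition on such an $A$, and let $d(z,z')=\min\{\|z-z'\|,\|z+z'\|\}$. The process $X_z$ is then Gaussian. Since $z+z'$ and $z-z'$ are orthogonal,
\[
\E_{A'}(X_z-X_{z'})^2=\tfrac14\|A(z+z')\|^2\|z-z'\|^2+\tfrac14\|A(z-z')\|^2\|z+z'\|^2\ge\tfrac m4d(z,z')^2,
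\]
where we used the parallelogram law. Each $X_z$ also has variance at least $m/4$. Hence $\E_{A'}\sup_V|X_z|\gtrsim\sqrt m\,(1+\gamma_2(V,d))$. Finally, the process $|\ip gz|$ has sub-Gaussian increments with respect to $d$, so $\omega(\pm V)\lesssim1+\gamma_2(V,d)$.
\end{proof}

\subsection{The Upper Bounds}
Define
\[
\tau(u,v)=\frac{\sigma(u)+\sigma(v)}{|u|+|v|}\in[0,1],\qquad\tau(0,0)=0 .
\]
Then $\sigma(u)-\sigma(v)=\tau(u,v)(u-v)$. For $p=(x,y)\in\mathcal P$ and $z\in T$, put
\[
w_p(a)=\tau(\ip ax,\ip ay)^2,\qquad
Z(z,p)=\frac1m\sum_i\ip{a_i}z^2w_p(a_i)-\E\big[\ip{a_1}z^2w_p(a_1)\big].
\]
We have $D_S\le\sup_{T\times\mathcal P}|Z|$. Treating $z$ as a separate parameter removes the division by $\|x-y\|$, so close and distant pairs can be handled together.

\begin{proof}[Proof of (a) and of the upper bound in (b)]
Let $\delta$ be below a small absolute constant, and suppose $t:=\delta^2m\ge2\omega^2$. In particular $t\geq1$. We show that $\sup|Z|\le C\delta$ with probability at least $1-Ce^{-t}$. Part (a) then follows by rescaling $\delta$ and adjusting constants.

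\textbf{Step 1: Nets.}
For $x_0\in S$, the set $S\cap(x_0+s\Bn)$ has width at most $s\omega$. By Sudakov's inequality, it is covered by $e^{C\omega^2}$ balls of radius $s/2$ with centers in $S$. Iterate this, starting from $x_0=0$ and $s=1$. In the metric $\rho(p,p')=\|x-x'\|+\|y-y'\|$, the covering numbers therefore satisfy
\begin{equation}\label{eq:entropy}
\log N(\mathcal P,\rho,s)\lesssim\omega^2\log(8/s),\qquad0<s\le4 .
\end{equation}
By \eqref{eq:entropy} and Sudakov's inequality, there are a $\delta^4$-net $\mathcal P_0\subset\mathcal P$ and a $\delta$-net $T_0\subset T$ with
\[
\log\#\mathcal P_0\lesssim t\log(1/\delta),\qquad\log\#T_0\lesssim\omega^2/\delta^2\le m .
\]

\textbf{Step 2: Chaining on the nets.}
The numerator and denominator of $\tau$ are $1$-Lipschitz in each variable, and $0\le\tau\le1$. It follows that
\begin{equation}\label{eq:lip}
|w_p(a)-w_{p'}(a)|\le4\,\frac{|\ip a{x-x'}|+|\ip a{y-y'}|}{|\ip a{x'}|}.
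\end{equation}
Write $\rho=\rho(p,p')$, and let $a$ be standard Gaussian. Splitting according to whether $|\ip a{x'}|\le\sqrt\rho$ gives $\E|w_p-w_{p'}|\le5\sqrt\rho$. By Cauchy--Schwarz, for every integer $j\ge1$,
\begin{equation}\label{eq:mom}
\begin{aligned}
\E\big|\ip az^2(w_p-w_{p'})\big|^j&\le C^jj!\,\rho^{1/4},\\
\E\big|(\ip az^2-\ip a{z'}^2)w_{p'}\big|^j&\le C^jj!\,\|z-z'\|^j .
\end{aligned}
\end{equation}
Bernstein's inequality shows that $Z$ satisfies the hypothesis of Lemma \ref{lem:chain} with
\[
d_2=\frac C{\sqrt m}\big(\|z-z'\|+\rho^{1/8}\big),\qquad d_1=\frac Cm\big(\|z-z'\|+\mathbf 1_{\{p\ne p'\}}\big).
\]
Taking products of the approximating sets bounds $\gamma_\alpha$ of a product by a constant times the sum over its factors. We have $\gamma_2(T_0,\|\cdot\|)\lesssim\omega$, and \eqref{eq:entropy} gives $\gamma_2(\mathcal P_0,\rho^{1/8})\lesssim\omega$. For a finite set $V$, we may take $V_s=V$ once $s\geq1$ and $2^{2^s}\ge\#V$. This gives
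\[
\gamma_1(T_0,\|\cdot\|)\lesssim\sqrt m\,\gamma_2(T_0,\|\cdot\|)\lesssim\sqrt m\,\omega,\qquad
\gamma_1(\mathcal P_0,\mathbf 1_{\{p\neq p'\}})\lesssim t\log(1/\delta).
\]
Apply Lemma \ref{lem:chain} with $u=t$, and Bernstein's inequality at one base point. With probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:net}
\max_{T_0\times\mathcal P_0}|Z|\lesssim\frac\omega{\sqrt m}+\delta^2\log(1/\delta)+\delta\lesssim\delta .
\end{equation}

\textbf{Step 3: Passing to all parameters.}
Let $k=\lceil\delta^{3/2}m\rceil\le2\delta^{3/2}m$. With probability at least $1-Ce^{-t}$, the following hold.
\begin{enumerate}[(1)]
\item $\|Av\|\lesssim\sqrt m\|v\|$ for all $v\in S-S$.
\item $\|A(z-z')\|\lesssim\delta\sqrt m$ for all $z,z'\in T$ with $\|z-z'\|\le\delta$.
\item $\|A_Iz\|^2\lesssim\delta m$ for all $z\in T$ and $\#I\le k$.
\item For each $(x',y')\in\mathcal P_0$, at most $k/2$ indices satisfy $|\ip{a_i}{x'}|\le\delta^2$.
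\end{enumerate}
The first three follow from Lemma \ref{lem:gordon}. In (2), the set of differences has width at most $2\omega$ and radius at most $\delta$. In (3), we take a union bound over $I$ and use $\omega^2+t+k\log(em/k)\lesssim\delta m$. In (4), each count is binomial with mean at most $t$, so it exceeds $k/2$ with probability at most $e^{2t-k/2}$. The union bound applies because $\log\#\mathcal P_0+3t\le k/2$ for small $\delta$.

Given $(z,p)$, choose nearest points $z'\in T_0$ and $p'\in\mathcal P_0$. By (1), the sum $|\ip{a_i}{x-x'}|+|\ip{a_i}{y-y'}|$ exceeds $\delta^3$ for at most $C\delta^2m\le k/2$ indices. By (4) and \eqref{eq:lip}, we then have $|w_p(a_i)-w_{p'}(a_i)|\le4\delta$ for all but $k$ indices. So (1) and (3) give
\[
\frac1m\sum_i\ip{a_i}z^2|w_p(a_i)-w_{p'}(a_i)|\lesssim\delta .
\]
By (1), (2) and Cauchy--Schwarz, $\frac1m\sum_i|\ip{a_i}z^2-\ip{a_i}{z'}^2|\lesssim\delta$. The expectations in $Z(z,p)$ and $Z(z',p')$ differ by at most $C\delta$, by \eqref{eq:mom} with $j=1$. Thus $|Z(z,p)-Z(z',p')|\lesssim\delta$, and \eqref{eq:net} proves (a).

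Integrating (a) gives $\E\min\{D_S,1\}\lesssim\omega/\sqrt m$. Since $0\le F\le1+\Lambda$ on $S$ and $0\le\E F\le1$, we have $D_S\le\min\{D_S,1\}+\Lambda$. The upper bound in (b) follows from \eqref{eq:Lambda}.
\end{proof}

\subsection{The Lower Bound}
\begin{proof}[Proof of the lower bound in (b)]
\textbf{Step 1: Averaging over rotations.}
For vectors in any Euclidean space, put $\psi(x,y)=\E\,\sigma(-\ip gx\ip gy)$, where $g$ is standard Gaussian. The identity
\[
(\sigma(u)-\sigma(v))^2+(\sigma(-u)-\sigma(-v))^2=(u-v)^2-2\sigma(-uv)
\]
shows that
\begin{equation}\label{eq:psi}
\E\big(\sigma(\ip gx)-\sigma(\ip gy)\big)^2=\tfrac12\|x-y\|^2-\psi(x,y).
\end{equation}
Thus $\psi(x,y)=\phi(x,y)\|x-y\|^2$. Also $0\le\phi\le1/4$, because $-uv\le(u-v)^2/4$.

Let $B=A/\sqrt m$, and let $O$ be an independent Haar orthogonal $m\times m$ matrix. Each row of $O$ is uniform on the sphere. By homogeneity and \eqref{eq:psi},
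\[
\E_O\|\sigma(OBx)-\sigma(OBy)\|^2=\tfrac12\|B(x-y)\|^2-\psi(Bx,By).
\]
Since $OA$ has the law of $A$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E D_S\ge\E\sup_{(x,y)\in\mathcal P,\,x\ne y}\Big|\tfrac12(z^T\Sigma z-1)-\mathcal R(x,y)\Big|,\quad
\mathcal R(x,y):=\frac{\psi(Bx,By)-\psi(x,y)}{\|x-y\|^2},
\end{equation}
where $z$ is the direction of $(x,y)$. We claim that for $0<\epsilon\le1/2$ and $(x,y)\in\mathcal P$,
\begin{equation}\label{eq:claim}
0<\|x-y\|\le\epsilon\quad\Longrightarrow\quad|\mathcal R(x,y)|\lesssim\epsilon\Lambda+\Lambda^2 .
\end{equation}
We verify this in Step 3.

\textbf{Step 2: Close and distant pairs.}
Let $T_\epsilon$ be the set of directions of the pairs in \eqref{eq:claim}, and let $S_1=S\cap\Sn$. Restrict \eqref{eq:jensen} first to $y=0$, where $\mathcal R=0$, and then to those pairs. Lemma \ref{lem:linear} and \eqref{eq:Lambda} give
\[
\omega(\pm S_1)\lesssim\sqrt m\,\E D_S,\qquad
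\omega(\pm T_\epsilon)\lesssim\sqrt m\,\E D_S+\epsilon\omega+\omega^2/\sqrt m .
\]
Every $z\in T$ outside $\pm T_\epsilon$ is, up to sign, the direction of a pair in $\mathcal P$ at distance greater than $\epsilon$. It therefore satisfies $|\ip gz|\le\frac2\epsilon\sup_{x\in S_1}|\ip gx|$. Hence
\[
\omega\le\omega(\pm T_\epsilon)+\frac2\epsilon\,\omega(\pm S_1)\le\frac C\epsilon\sqrt m\,\E D_S+C\Big(\epsilon+\frac\omega{\sqrt m}\Big)\omega .
\]
Take $\epsilon$ to be a small absolute constant. When $m/\omega^2$ exceeds a large constant, the last term is at most $\omega/2$. This gives $\E D_S\gtrsim\omega/\sqrt m$.

\textbf{Step 3: Proof of \eqref{eq:claim}.}
We always have $|\mathcal R|\le(1+\Lambda)/4$, so we may assume $\kappa:=3\Lambda\le1/2$. The angle $\theta$ between $x$ and $y$ is less than $\pi/2$, and $\sin\theta\le\epsilon$. If $\theta=0$, then $\mathcal R=0$. Otherwise, using $\sin\theta\le\theta$ and $\|x-y\|^2\ge2\|x\|\|y\|(1-\cos\theta)$, we get
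\[
\phi(x,y)\le\theta/(2\pi)\le\epsilon/4.
\]

Let $\Gamma$ be the compression of $\Sigma$ to the plane spanned by $x$ and $y$. The sector generated by $x$ and $-y$ lies in $S-S$ and has angle at least $\pi/2$. It contains an orthonormal pair $e,e'$, and also $(e+e')/\sqrt2$. In this basis, $\Gamma-I_2$ has diagonal entries at most $\Lambda$ and off-diagonal entries at most $2\Lambda$ in absolute value. So $\|\Gamma-I_2\|\le\kappa$.

Write $f_\Gamma$ for the centered Gaussian density on this plane with covariance $\Gamma$. Then, pointwise,
\[
\frac{1-\kappa}{1+\kappa}\,f_{(1-\kappa)I_2}\le f_\Gamma\le\frac{1+\kappa}{1-\kappa}\,f_{(1+\kappa)I_2}.
\]
The number $\psi(Bx,By)$ is the integral against $f_\Gamma$ of $v\mapsto\sigma(-\ip vx\ip vy)$. This function is nonnegative and homogeneous of degree two. Therefore
\[
\frac{(1-\kappa)^2}{1+\kappa}\,\psi(x,y)\le\psi(Bx,By)\le\frac{(1+\kappa)^2}{1-\kappa}\,\psi(x,y),
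\]
and $|\mathcal R(x,y)|\lesssim\kappa\,\phi(x,y)\lesssim\epsilon\Lambda$.
\end{proof}

\end{document}
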